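# Sparse Sequential Dirichlet Coding with Stray Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Sequential Dirichlet Coding needs memory only for the $k$ symbols that a sequence uses. We ask what happens when $s$ positions hold stray symbols from elsewhere in a large alphabet, and the memory cannot grow to accommodate them. Up to logarithmic factors, the best possible redundancy with $B$ bits of memory is $ks/B$ for deterministic coders and $k\sqrt{s/B}$ for randomised ones. The upper bounds hold for every individual sequence and come from an explicit coder that does not know $s$. The lower bounds hold for every coder with $B$ bits of state.

## 1 Introduction

Consider a sequence $x_{1:n}$ over an alphabet $\mathcal X$ of size $D$, in which only an unknown set $\mathcal A$ of $k$ symbols is used. The Sparse Sequential Dirichlet coder of Veness and Hutter (2012) counts the symbols it has seen, and at time $t$ reserves probability $1/t$ for a new one. Against any memoryless source on $\mathcal A$ its redundancy is at most

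$$\tfrac{k+1}{2}\log n+k\log D+k+1,\tag{1}$$

and it stores only $k$ counts. Both guarantees rely on every symbol lying in $\mathcal A$. Real data also contains misspellings, serial numbers and noise. If $s$ positions hold such *stray* symbols, the coder may store $k+s$ counts, and Equation 1 applies only with $k+s$ in place of $k$.

With unlimited memory, strays are harmless. The natural competitors are now the memoryless sources that are arbitrary on $\mathcal A$ and uniform elsewhere. Following Tjalkens et al. (1993), one can average, over all choices of $\mathcal A$, the estimator of Krichevsky and Trofimov (1981) on $\mathcal A$ plus an escape symbol. Whatever the value of $s$, this has redundancy at most

$$k\log D+\tfrac k2\log n+k .$$

However, it remembers every symbol it has seen, as does the refined escape method of Hutter (2013). How much compression is lost if the memory has to stay small?

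The closest earlier work is by Bellemare (2015), who caps the memory of Hutter's estimator by reservoir sampling of distinct symbols. Gagie and Manzini (2007) and Gagie et al. (2008) use about $D^{1/\lambda}$ bits of memory, and pay $\lambda$ times the empirical entropy plus a term linear in $n$. Peng and Rubinstein (2023) obtain regret $\tilde O(\sqrt{Nn/B})$ against $N$ experts with $B$ bits, but here $N\ge\binom Dk$, so the bound is vacuous for large alphabets. The standard streaming remedy is to keep the symbols retained by the algorithm of Misra and Gries (1982), and this turns out to cost about $ks/B$ bits. We know of no earlier coder with a better worst-case guarantee against these competitors.

This paper shows that no deterministic coder does substantially better, that a randomised coder achieves about $k\sqrt{s/B}$, and that this too is optimal. Suppose that $k\ge2$, $D\ge n^3$ and $Ck\log^2n\log D\le B\le s/C$, where $C$ is a large constant. The least possible worst-case redundancy then lies between the following bounds.

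| Coder | Lower bound | Upper bound |
|---|---|---|
| Deterministic | $\Omega\big(k\,(s/B)\log D\big)$ | $O\big(k\,(s/B)\log^2D\big)$ |
| Randomised | $\Omega\big(k\sqrt{s/B}\,\log D\big)$ | $O\big(k\sqrt{s/B}\,\log^{3/2}D\big)$ |

The randomised coder rests on one observation. A stray that recurs while it is in memory is coded more cheaply than the competitor codes it. We arrange that, apart from a small sampling cost, strays can crowd out $\mathcal A$ only by recurring in this way. They then pay for the damage they do.

## 2 Preliminaries

Logarithms are to base two, except for $\ln$. Throughout, $n\ge2$ and $1\le k=|\mathcal A|\le D/2$. A *stray* is an occurrence of a symbol outside $\mathcal A$.

Let $\mathcal M_{\mathcal A}$ be the class of memoryless sources that give equal probability to all symbols outside $\mathcal A$. It contains every memoryless source on $\mathcal A$. The *redundancy* of a coding distribution $\rho$ is

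$$R_\rho(x_{1:n},\mathcal A):=\max_{\mu\in\mathcal M_{\mathcal A}}\log\frac{\mu(x_{1:n})}{\rho(x_{1:n})}.$$

We ignore the two further bits that arithmetic coding may add.

A *deterministic $B$-bit coder* has $2^B$ states and a fixed initial state. Its prediction $\rho(\cdot\mid x_{<t})$ is a function of $t$ and the current state. Its next state is a function of $t$, the current state and $x_t$. These functions are arbitrary, and may depend on $n$, $k$ and $s$.

A *randomised $B$-bit coder* is a random choice of deterministic one, known to both encoder and decoder. Its redundancy is averaged over this choice, with the sequence fixed in advance.

## 3 Probationary Sparse Dirichlet Distribution

Our coder gives a symbol a Dirichlet count only after a period of probation. It has integer parameters $m\ge r$ and keeps three tables, all initially empty.

- **Phase.** The sequence is cut into phases, each ending as soon as it contains $m$ distinct symbols. The first table holds the symbols of the current phase. If position $t$ lies in the $i$th phase, put $\tau_t:=\lceil\sqrt i\,\rceil$. Position $t$ is *marked* with probability $1/\tau_t$, independently of the other positions.
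- **Trials.** The second table holds at most one open trial per symbol. A trial has a start time, a target and a score, and its *level* is $\lfloor\log(\text{score})\rfloor$. Level $j$ has room for $r_j$ trials, where $r_0:=m$ and $r_j:=r$ for $j\ge1$.
- **Roster.** The third table holds at most $m$ symbols, each with a credit and a count $c(a)$. Off the roster, $c(a):=0$.

Let $\mathcal T_t$ be the set of symbols in these tables just before $x_t$ is read. Position $t$ is a *hit* if $x_t\in\mathcal T_t$, and a *miss* otherwise. Let $u_t$ be the number of misses before $t$.

**Definition 1.** The Probationary Sparse Dirichlet distribution $\xi$ predicts with $\xi(a\mid x_{<t})$ proportional to the weight

$$c(a)+\frac{\mathbb I[a\in\mathcal T_t]}{|\mathcal T_t|}+\frac{u_t+1}{D},$$

where the middle term is zero if $\mathcal T_t$ is empty. After reading $x_t=a$, it updates the phase table and applies the following rules in order.

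1. If $a$ is on the roster, add one to its count and to its credit.
2. If $t$ is marked, *cancel* any trial of $a$ and start a new one with score $1$ and target $\tau_t$. Otherwise, if $a$ has an open trial, add one to its score.
3. If the trial of $a$ has reached its target, it *succeeds* and is closed. If $a$ is off the roster at such a success, it joins with count $0$ and credit equal to the target. Should the roster then hold $m+1$ symbols, subtract the smallest credit from every credit and remove the symbols left with none.
4. If some level $j$ holds more than $r_j$ open trials, *drop* the one that started first.

The *deterministic variant* uses $\tau_t:=1$ for all $t$. Every trial then succeeds at once, and the roster is the Misra–Gries summary.

**Computational Properties.** An open trial has score below $\sqrt n$, so its level is at most $\frac12\log n$. Hence

$$|\mathcal T_t|\le K:=\min\{n,\ D,\ 3m+\tfrac r2\log n\},$$

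and the state occupies $O(K)$ words of $O(\log(nD))$ bits. Store the symbols in a search tree, order each level by start time, and keep the credits in a heap with a common offset. Computing $\xi(x_t\mid x_{<t})$ and updating the state then take $O(\log K)$ amortised time.

**Analysis.** The aim is a bound in which the number of strays appears only under a square root.

**Theorem 1.** *Let $m\ge r\ge2k$, let $x_{1:n}$ have $s$ strays, and suppose that $2^gKs\le D$ for some $g\ge1$.*

*(i) If $r\ge42k\log n\log(nD)/g$, then*

$$\mathbb E\,R_\xi(x_{1:n},\mathcal A)\le47k\log(nD)\sqrt{1+2s/m}.$$

*(ii) The deterministic variant has redundancy at most $4k\log(nD)(1+s/m)$.*

*Proof.* Let $n_a$ be the number of occurrences of $a$ and $h_a$ its final count. Put $L_a:=n_a-h_a$ and $L:=\sum_{a\in\mathcal A}L_a$. Let $H$ be the number of strays that are hits, and $Z$ the number of strays that are marked. Let $P$ be the number of phases and $\tau:=\max_t\tau_t$.

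*Step 1: the code length.* At time $t$ the counts sum to at most the number of earlier hits, which is $t-1-u_t$. The total weight is therefore at most $t+1$, and the normalisers multiply to at most $(n+1)!$. We bound the weights of the observed symbols in three groups.

- Let $U$ be the number of misses on $\mathcal A$, so that there are $s-H+U$ misses in all. The $i$th miss has weight $i/D$. These weights multiply to at least $s!\,s^{-H}D^{-(s-H+U)}$, with $0^0:=1$.
- For $a\in\mathcal A$, the $h_a$ occurrences in its final count have weights at least $1/K,1,2,\dots,h_a-1$. These multiply to at least $h_a!/(nK)\ge n_a!/(nK\,n^{L_a})$, which is also true if $h_a=0$.
- The remaining $H+L-U$ positions are hits, each of weight at least $1/K$.

Since $D^UK^{L-U}\le D^L$, we obtain

$$\xi(x_{1:n})\ge\frac{s!\prod_{a\in\mathcal A}n_a!}{(n+1)!\,D^s\,(nK)^k\,(nD)^L\,(Ks/D)^H}.$$

A multinomial probability is at most one, so every $\mu\in\mathcal M_{\mathcal A}$ satisfies

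$$\mu(x_{1:n})\le \frac{s!\prod_{a\in\mathcal A}n_a!}{n!\,(D-k)^s}.$$

Now $(D/(D-k))^s\le4^{ks/D}\le2^k$, $Ks/D\le2^{-g}$ and $(n+1)(2nK)^k\le(nD)^{3k}$. Dividing the two bounds gives, for every choice of marks,

$$R_\xi\le(3k+L)\log(nD)-gH.\tag{2}$$

It remains to bound $L$ by a small multiple of $H$, plus a term of order $k\sqrt P$.

*Step 2: the marks.* Every completed phase contains at least $m-k\ge m/2$ strays, so

$$P\le1+2s/m.\tag{3}$$

A stray that is not the first occurrence of its symbol in its phase is always a hit. Phase $i$ has at most $m$ first occurrences, each marked with probability at most $1/\sqrt i$. Hence

$$\mathbb EZ\le\mathbb EH+2m\sqrt P.\tag{4}$$

We will also use that a trial's score counts one marked occurrence and otherwise only hits, and that no occurrence is counted by two trials.

*Step 3: the roster.* Let $\Lambda$ be the sum of the amounts subtracted in Rule 3. Symbols outside $\mathcal A$ receive at most $H$ credit from Rule 1, and at most $H+Z$ from successful trials. Each subtraction applies to at least $m+1-k\ge m/2$ such symbols, so

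$$\Lambda\le(4H+2Z)/m.\tag{5}$$

Fix $a\in\mathcal A$, and define three quantities:

- $C_a$ is the total credit that $a$ receives on joining the roster, over all its stays.
- $V_a$ is the number of times Rule 1 applies to $a$ during stays that eventually end.
- $O_a$ is the set of positions $t$ such that $x_t=a$ and $a$ is off the roster just before $t$.

A stay ends only when all its credit has been subtracted, and the one unfinished stay, if any, began with credit at most $\tau$. Therefore

$$L_a=V_a+|O_a|,\qquad V_a+C_a\le\Lambda+\tau.\tag{6}$$

In the deterministic variant $|O_a|=C_a$ and $\tau=1$. Symbols outside $\mathcal A$ receive $s$ credit in total, so $\Lambda\le2s/m$ and $L_a\le1+2s/m$. Equation 2 now proves (ii).

*Step 4: dropped trials.* A trial at level $j$ is dropped exactly when, at Rule 4, that level contains $r_j$ open trials that started later. It is cancelled only by a later mark, and the roster has no effect on it. By induction on time, we obtain the following property.

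> For a fixed sequence, the history of the trials that start after $t$ depends only on the marks after $t$.

For each $t$ with $x_t=a$, define the *virtual trial at $t$* to be the trial that would start at $t$ if $t$ were marked and all other marks were unchanged. Its fate depends only on the marks after $t$. Moreover, the later trials that it meets are exactly those of the real run.

Let $Y_a$ be the number of these virtual trials that are dropped. Let $N_j$ be the number of real trials of symbols outside $\mathcal A$ whose score reaches $2^j$. Then $N_0=Z$, and for $j\ge1$ we have $2^{j-1}N_j\le(2^j-1)N_j\le H$.

Suppose that the virtual trial at $t$ is dropped from level $j$ at time $v$. Then $[t,v]$ contains fewer than $2^{j+1}$ occurrences of $a$. It also contains the starts of $r_j$ real trials that reached level $j$. These have distinct symbols, so at least $r_j-k\ge r_j/2$ of them are counted by $N_j$.

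Take the earliest such $t$, then the earliest one after its $v$, and so on. This produces at most $2N_j/r_j$ disjoint intervals, which cover every $t$ whose virtual trial is dropped from level $j$. There are thus at most $2^{j+2}N_j/r_j$ such $t$. Summing over $0\le j\le\frac12\log n$ gives

$$Y_a\le\frac{4Z}{m}+\frac{4H\log n}{r}.\tag{7}$$

*Step 5: occurrences off the roster.* Let $t$ be an occurrence of $a$ other than the last $\tau-1$. Let $F_t$ be the event that the next $\tau_t-1$ occurrences of $a$ are unmarked. The marking probabilities do not increase with time, so

$$\Pr[F_t]\ge(1-1/\tau_t)^{\tau_t-1}\ge1/3.$$

On $F_t$, the virtual trial at $t$ either succeeds or is dropped. Write $G_t$ for the event that it succeeds. The event $t\in O_a$ depends only on the marks before $t$, while $F_t$ and $G_t$ depend only on the marks after $t$. Consequently,

$$\tfrac13\Pr[t\in O_a]\le\Pr[\text{the virtual trial at $t$ is dropped}]+\Pr[t\in O_a,\ G_t],$$

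$$\Pr[t\in O_a,\ G_t]=\tau_t\Pr[t\in O_a,\ G_t,\ t\text{ is marked}].$$

If the three events in the last probability all hold, the trial is real and succeeds. The symbol $a$ has no other trial in the meantime, so it is still off the roster and joins with credit $\tau_t$. Different $t$ give different entries to the roster. Summing over $t$ yields

$$\mathbb E|O_a|\le\tau+3\,\mathbb EY_a+3\,\mathbb EC_a.$$

Combining this with Equations 4–7, and using $\tau\le2\sqrt P$ and $m\ge r$, we get

$$
\begin{aligned}
\mathbb EL_a&\le4\tau+3\,\mathbb EY_a+3\,\mathbb E\Lambda\\
&\le4\tau+\frac{18\,\mathbb EZ+12\,\mathbb EH}{m}+\frac{12\log n}{r}\,\mathbb EH\\
&\le44\sqrt P+\frac{42\log n}{r}\,\mathbb EH.
\end{aligned}
$$

Sum this over $a\in\mathcal A$ and substitute into Equation 2. The coefficient of $\mathbb EH$ is $42k\log n\log(nD)/r-g\le0$. What remains is at most $47k\log(nD)\sqrt P$, and Equation 3 proves (i). ∎

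When $D\ge n^3$ we have $Ks\le D^{2/3}$, so we may take $g=\frac13\log D$ and $r=\lceil168k\log n\rceil$. For $m\ge r\log n$ the coder uses $B=O(m\log D)$ bits, and its expected redundancy is

$$O\Big(k\log D\,\Big(1+\sqrt{s\log D/B}\Big)\Big).$$

Together with part (ii), this gives the upper bounds stated in the introduction.

**Discussion.** When $s=0$ there is no condition on the alphabet, and the bound has the same order as Equation 1. Taking $g=1$ costs one more logarithmic factor in $r$, but requires only $D\ge2Ks$.

Shared randomness can be removed by the argument of Newman (1991), at the price of a non-explicit coder. The code length $-\log\xi(x_{1:n})$ lies in $[0,n\log((n+1)D)]$, and there are $D^n$ sequences. Hoeffding's inequality therefore gives a list of $\mathrm{poly}(n,\log D)$ outcomes of the coins whose average code length is within one bit of the expectation on every sequence. The encoder picks one privately and sends its index in $O(\log n+\log\log D)$ bits.

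Several ingredients are borrowed. Rule 3 is the weighted Misra–Gries rule, and Step 3 follows its tail analysis by Berinde et al. (2010). Random admission goes back at least to Estan and Varghese (2002), and phases are standard in paging (Sleator and Tarjan, 1985). Following a hypothetical entrant is a device of Peng and Zhang (2023) and Peng and Rubinstein (2023). The latter stress the obstacle that a real entrant disturbs the rivals that would evict it, and overcome it with randomised filters. Here Rules 2 and 4 remove the obstacle, because no trial can affect a later one.

## 4 Lower Bounds

We now show that no coder with the same memory can do much better. We first allow any number of strays, and then restrict that number.

**Setup.** Assume that $2k\le n$, $D\ge n^2$ and $B\ge k\log D$. Both arguments use the source $\mu\in\mathcal M_{\mathcal A}$ given by

$$\mu(a):=\frac{\mathbb I[a\in\mathcal A]}{n}+\frac{1-k/n}{D}.$$

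Since $(1-k/n)^n\ge4^{-k}$, a sequence with at least $N$ positions in $\mathcal A$ satisfies

$$\mu(x_{1:n})\ge4^{-k}D^{-n}(D/n)^N.\tag{8}$$

**Results.** A deterministic coder cannot remember a suitable set of $3B$ symbols, and it loses on some other symbol if it tries to favour all of them.

**Theorem 2.** *For every deterministic $B$-bit coder $\rho$, there are $x_{1:n}$ and a set $\mathcal A$ of size $k$ with*

$$R_\rho(x_{1:n},\mathcal A)\ge\frac{kn\log D}{12B}-2k.$$

*Proof.* For each pair of a time and a state, call the $\lceil D/2\rceil$ least probable symbols *low*, breaking ties arbitrarily. There are at most $n2^B\le2^{2B}$ pairs. If $3B$ symbols are drawn independently and uniformly, the probability that none is low for a given pair is at most $2^{-3B}$. Some set $\mathcal U$ of at most $3B$ symbols therefore contains a low symbol for every pair.

Put $\eta:=k\ln(D/n)/(6B)<1$, and build the sequence one symbol at a time. If some symbol of $\mathcal U$ has predicted probability at most $(1+\eta)/D$, choose it. Otherwise a low symbol exceeds this value, and hence so do at least half of all symbols. Some symbol then has probability at most $(1-\eta)/D$, and we choose that one.

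If the two cases occur $n_1$ and $n_2$ times, then

$$\rho(x_{1:n})\le D^{-n}e^{\eta(n_1-n_2)}.$$

Let $\mathcal A$ contain the $k$ symbols chosen most often in the first case, padded arbitrarily if there are fewer. They fill at least $kn_1/(3B)$ positions, so Equation 8 gives $\mu(x_{1:n})\ge4^{-k}D^{-n}e^{2\eta n_1}$. The ratio $\mu/\rho$ is at least $4^{-k}e^{\eta n}$, and $\log(D/n)\ge\frac12\log D$ completes the proof. ∎

For randomised coders we hide the symbols of $\mathcal A$ in uniform noise. Detecting a symbol hidden $T$ times is the needle problem, for which about $n/T^2$ bits are known to be necessary (Lovett and Zhang, 2023; Braverman et al., 2024). We give a direct argument for the version needed here and convert it into redundancy.

**Theorem 3.** *For every randomised $B$-bit coder $\rho$, there are $x_{1:n}$ and a set $\mathcal A$ of size $k$ with*

$$\mathbb E\,R_\rho(x_{1:n},\mathcal A)\ge\frac k4\Big\lceil\frac1{64}\sqrt{n/B}\,\Big\rceil(\log D-13).$$

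*Proof.* Let $T:=\lceil\sqrt{n/B}/64\rceil$, and divide the first $T\lfloor n/T\rfloor$ positions into $T$ equal blocks. Put $\ell:=\lfloor n/T\rfloor-k+1$.

If $T=1$, then $n/T\ge2k$ by assumption. If $T\ge2$, then $T\le\sqrt{n/B}/32$, so $n/T\ge32B\ge2k$. In both cases $\ell\ge n/(2T)$, and

$$(T-1)B/\ell\le4(T-1)^2B/n\le2^{-10}.\tag{9}$$

Draw $a_1,\dots,a_k$ independently and uniformly from $\mathcal X$, and let $\mathcal A$ be a set of size $k$ containing them. In each block, independently, plant them at $k$ distinct random positions. Fill all other positions with independent uniform symbols. It suffices to bound the expected redundancy of a deterministic coder on this random input.

Call $\log(D\rho(x_t\mid x_{<t}))$ the *gain* at $t$. By Jensen's inequality, the expected gain at an unplanted position is at most zero. We bound the gain at the planted copies of $a:=a_1$, the other symbols being symmetric. Condition on $a_2,\dots,a_k$ and their positions, which leaves $\ell$ free positions in each block.

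Let $\kappa_i(\cdot\mid\sigma)$ be the law of the state $\sigma'$ after block $i$, given the state $\sigma$ before it, when the free positions hold independent uniform symbols $W_1,\dots,W_\ell$. Let $\kappa_i^a(\cdot\mid\sigma)$ be the same law when $a$ is planted in a random free position. Let $d_i(\sigma,a)$ be the relative entropy of $\kappa^a_i(\cdot\mid\sigma)$ with respect to $\kappa_i(\cdot\mid\sigma)$. Convexity and the independence of the $W_j$ give, for every $\sigma$,

$$\mathbb E_a\,d_i(\sigma,a)\le\frac1\ell\sum_{j=1}^\ell I(W_j;\sigma')\le\frac B\ell.$$

Let $\mathsf P$ and $\mathsf P_a$ be the laws of the states $(\sigma_0,\dots,\sigma_{T-1})$ under the kernels $\kappa_i$ and $\kappa_i^a$ respectively. Let $\mathcal E_a$ be the event that $\sum_{i<T}d_i(\sigma_{i-1},a)>2^{-7}$. Equation 9 and Markov's inequality give $\mathbb E_a\mathsf P(\mathcal E_a)\le1/8$.

Define a third law $\mathsf P'_a$ that uses $\kappa_i^a$ as long as $\sum_{j\le i}d_j(\sigma_{j-1},a)\le2^{-7}$, and $\kappa_i$ afterwards. By the chain rule, its relative entropy with respect to $\mathsf P$ is at most $2^{-7}$. Pinsker's inequality then bounds their total variation distance by $1/16$.

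The laws $\mathsf P_a$ and $\mathsf P'_a$ agree on every path outside $\mathcal E_a$. Their distance is therefore at most $\mathsf P'_a(\mathcal E_a)\le\mathsf P(\mathcal E_a)+1/16$. Altogether,

$$\mathbb E_a\,\mathrm{TV}(\mathsf P_a,\mathsf P)\le1/4.\tag{10}$$

Let $f_i(\sigma,a)$ be the expectation of $\log(1+D\rho(a\mid x_{<t}))$ at the position $t$ where $a$ is planted in block $i$, when that block is entered in state $\sigma$. Given $\sigma$, the law of $t$ and of the state just before $t$ does not depend on $a$. Jensen's inequality thus gives $\mathbb E_af_i(\sigma,a)\le1$ for every $\sigma$. Also $0\le f_i\le1+\log D$. By Equation 10, the expected gain at each planted position is at most $1+\frac14(1+\log D)$.

There are $kT$ planted positions. By Equation 8, the expected redundancy is at least

$$kT\log(D/n)-2k-kT\big(\tfrac54+\tfrac14\log D\big)\ge\tfrac14kT(\log D-13).\qquad∎$$

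Both bounds persist when strays form only a small part of the sequence.

**Corollary 4.** *Let $2k\le s\le n$, $D-1\ge n^2$ and $B\ge k\log D$. In the bounds of Theorems 2 and 3, replace $(n,D)$ by $(s,D-1)$ and subtract $\log(n+1)$. The resulting bounds hold for some set $\mathcal A$ of size $k+1$ and some sequence of length $n$ with at most $s$ strays.*

*Proof.* Fix a symbol $*$. Choose a uniformly random set $\Pi$ of $s$ positions and write $*$ everywhere else. At the positions of $\Pi$, condition the coder's predictions on the symbol not being $*$, using any distribution if that event has probability zero. Given $\Pi$, this defines a $B$-bit coder for length $s$ over $\mathcal X\setminus\{*\}$.

Fill $\Pi$ using the construction of Theorem 2 or 3. In the first case, choose $\mathcal U$ once for all $n2^B\le2^{2B}$ pairs of a time and a state. Then $x_{<t}$ depends on $\Pi$ only through $\Pi\cap[1,t)$. The coder's expected cost for predicting which symbols equal $*$ is therefore at least the entropy of $\Pi$, namely $\log\binom ns$.

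Add $*$ to $\mathcal A$, give it probability $1-s/n$ under the competing source, and rescale the other probabilities. This costs the source

$$s\log\frac ns+(n-s)\log\frac n{n-s}\le\log\binom ns+\log(n+1)$$

bits. Averaging over $\Pi$ proves the claim. ∎

**Discussion.** Applying Corollary 4 with $k-1$ in place of $k$ gives the lower bounds stated in the introduction, since $s\ge CB$ absorbs the subtracted terms. In each row of that table, the upper bound is the lower bound with memory counted in symbols instead of bits.

The separation between the two rows can be large. Take $D=n^3$ and $s=\Theta(n)$, with $k$ and $B$ polylogarithmic in $n$ and in the stated range. Every deterministic coder then loses $n/\mathrm{polylog}(n)$ bits on some sequence. On every sequence, $\xi$ loses only $\sqrt n\,\mathrm{polylog}(n)$ bits in expectation.

## 5 Conclusion

On large alphabets, the small memory of Sparse Sequential Dirichlet Coding can be kept in the presence of strays, and we have determined the price up to logarithmic factors. It is linear in the number of strays for deterministic coders, and grows as the square root for randomised ones.

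The logarithmic gaps remain open, both in the redundancy and in the least memory for which the randomised bound holds. So does the range $K<D<2Ks$, where strays recur by chance and our argument no longer makes them pay for their place in memory.
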